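# Fixed points of doubly concave mappings take logarithmically many linearizations, and max-min fairness takes almost the square: consequences for wireless networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a positive concave function $\varphi$ doubly concave if $y\mapsto1/\varphi(1/y)$ is also concave. We study mappings $f$ whose coordinates are minima of finitely many such functions, called branches. They describe load coupling, as well as power control with minimum mean-square error (MMSE) receivers, base station selection, and power limits. If $f$ has a fixed point $x^\star\le\kappa f(0)$, the fixed point iteration may need about $\kappa\ln(1/\varepsilon)$ steps to reach relative error $\varepsilon$. We prove that linearizing all branches in the reciprocal variables, starting from $f(0)$, at least squares the largest relative error at every step. Hence $\lceil\log_2(\kappa\ln(1/\varepsilon))\rceil$ steps suffice in every dimension, each solving one linear program. Among randomized algorithms that see only values and gradients and work in all dimensions, this count is optimal up to a factor of two and an additive constant. In the same model, max-min fairness is strictly harder: accuracy $1/\kappa$ requires $\Omega((\log\kappa/\log\log\kappa)^2)$ linearizations, whereas bisection uses $O(\log^2\kappa)$.

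## I. Introduction

Transmit powers and cell loads in wireless networks are commonly computed as fixed points of positive concave mappings [1]–[4]. The spectral radius of the asymptotic mapping decides whether a fixed point exists [4]. If it does, Piotrowski and Cavalcante [1] have shown that the fixed point iteration converges geometrically. They have also shown that the convergence factor is at least this spectral radius, so the iteration is slow in heavily loaded networks. We ask how much of this slowdown is due to the algorithm, and how much to the problem.

Several faster methods are known. The acceleration in [3] uses a matrix that bounds the mapping from below. The matrix iteration of Schubert and Boche [5], [6] alternates between receiver updates and linear systems, and it is a form of Newton's method. It converges superlinearly, and quadratically for smooth mappings [6]. However, these are asymptotic statements, and they do not say how long it takes to enter the fast regime. Fixed point iterations remain the standard tool for multicell max-min fairness [7] and for long-term beamforming in cell-free networks [8]. A Newton-type method with a dimension-free stability bound has been developed for the related problem of radial isotropic position [9]. It relies on a convex potential, which general interference networks do not provide. We are not aware of published matching upper and lower bounds for the wireless problems.

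We measure the load by a number $\kappa$ with $x^\star\le\kappa f(0)$. In power control, $\kappa$ bounds the factor by which interference raises the required powers. We count *rounds*, where a round returns the values and gradients of all branches at one point. Our contributions are the following.

1. For minima of finitely many doubly concave branches, an iteration started at $f(0)$ at least squares the relative error in every round, provided that a fixed point exists (Proposition 1). It needs no feasible starting point, and it certifies both existence and accuracy (Corollary 1). With one branch per coordinate and a feasible start, the matrix iteration of [6] obeys the same law (Proposition 2).

2. Every randomized algorithm that works in all dimensions needs at least $\frac12\log_2\kappa+\log_2\ln(1/\varepsilon)-5$ rounds (Proposition 3).

3. For max-min fairness with accuracy $1/\kappa$, where $\kappa$ now bounds $f(x)/f(0)$ under the power budget, the dimension-free round complexity is $(\log\kappa)^{2-o(1)}$ (Propositions 4 and 5). No balancing algorithm in this model can therefore match the guarantee available for power minimization.

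4. We verify the assumptions for several wireless models. For a fixed assignment and a fixed number of antennas, minimum-power uplink MMSE beamforming can be solved in almost linear time, up to logarithmic factors in $\kappa/\varepsilon$ (Corollary 2).

Some ingredients have a history in other fields. Concavity of $1/\varphi(1/y)$ is called inverse concavity in geometric analysis [10]. Linearization in reciprocal variables is used in structural optimization [11]. Newton steps that linearize every branch and then solve a linear program were developed for monotone polynomial systems [12], [13]. Our lower bounds use the sequential hiding principle of [14], with a masking device similar in spirit to the wall function of [15].

Sect. II introduces the class of mappings, Sect. III proves the bounds, and Sect. IV treats the applications. The Appendix states the known results that we use.

## II. Preliminaries

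Inequalities, products, quotients, and powers of vectors are taken coordinatewise. We write $x\gg0$ if every coordinate $x[u]$ is positive, and $1_P$ for the indicator vector of a set $P$. A function $\varphi:\mathbb R^k_+\to(0,\infty)$ is *positive concave* (PC) if it is concave, and a mapping is PC if its coordinates are. PC mappings are standard interference (SI) mappings, so they are monotone and Fact 1 in the Appendix applies to them.

**Definition 1.** A PC function $\varphi$ is *doubly concave* if $\varphi^\circ(y):=1/\varphi(1/y)$ is concave on $\{y\gg0\}$. A mapping $f=(f_1,\dots,f_k)$ is *piecewise doubly concave* (PDC) if
$$f_u=\min_{a\in\mathcal A_u}f_{u,a},\qquad u=1,\dots,k,$$
where each $\mathcal A_u$ is finite and nonempty and each *branch* $f_{u,a}$ is doubly concave. If every coordinate has a single branch, we call $f$ doubly concave.

Every PDC mapping is PC. The second concavity condition turns a tangent into a two-sided bound.

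**Lemma 1.** A doubly concave function $\varphi$ is differentiable at every $x\gg0$. Its tangent $T(z):=\varphi(x)+\nabla\varphi(x)^{\mathsf T}(z-x)$ has nonnegative slopes and satisfies $T(0)\ge\varphi(0)>0$. Moreover,
$$\frac{\varphi(x)^2}{T(x^2/z)}\le\varphi(z)\le T(z)\qquad\text{for all }z\gg0.\tag{1}$$

*Proof.* Let $\gamma$ be a supergradient of $\varphi^\circ$ at $1/x$. Then
$$\varphi(z)\ge\big(1/\varphi(x)+\gamma^{\mathsf T}(1/z-1/x)\big)^{-1},$$
with equality at $z=x$. A supergradient of $\varphi$ gives an affine upper bound that is also tight at $x$. Thus $\varphi$ lies between two differentiable functions that agree at $x$. It is therefore differentiable at $x$, with $\nabla\varphi(x)=\varphi(x)^2\gamma/x^2$. Substituting for $\gamma$ gives the first inequality in (1). The other claims follow from concavity and monotonicity. ∎

All our examples come from the next lemma.

**Lemma 2.** (i) Let $V$ be a nonempty convex set, and let $p_0,\dots,p_k:V\to\mathbb R_+$ be convex functions with $\inf_Vp_0>0$. Then
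$$\varphi(x)=\inf_{v\in V}\Big(p_0(v)^2+\sum_{j=1}^kx[j]\,p_j(v)^2\Big)\tag{2}$$
is doubly concave.

(ii) Let $(\varphi_s)$ be a measurable family of doubly concave functions, and let $\pi$ be a measure. Each of $\int\varphi_s\,d\pi$ and $(\int\varphi_s^{-1}d\pi)^{-1}$ is doubly concave if it is finite and positive on $\mathbb R^k_+$.

*Proof.* (i) The function is a positive infimum of affine functions, so it is PC. For $y\gg0$ in $\mathbb R^{k+1}$, put $\Psi(y)=\inf_v\sum_{j=0}^kp_j(v)^2/y[j]$. The sum is jointly convex in $(v,y)$, so $\Psi$ is convex. Hence $1/\Psi$ is positive, homogeneous of degree one, and has convex superlevel sets, which makes it concave. Setting $y[0]=1$ gives $\varphi^\circ$.

(ii) By the Cauchy–Schwarz inequality,
$$\Big(\int\varphi_s^{-1}d\pi\Big)^{-1}=\inf\Big\{\int r_s^2\varphi_s\,d\pi:\int r_s\,d\pi=1\Big\}.$$
Both operations therefore preserve concavity of positive functions, and the map $\varphi\mapsto\varphi^\circ$ exchanges them. ∎

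**Definition 2.** In one *round*, an algorithm chooses $x\gg0$ and receives $f_{u,a}(x)$ and $\nabla f_{u,a}(x)$ for all $u$ and $a$. It knows $f(0)$ and the parameters of the problem in advance, and it has no other access to $f$. It may be adaptive and randomized, and its computation between rounds is unrestricted. Its cost is the largest number of rounds used, over all admissible instances of all dimensions and all random choices.

## III. The number of rounds needed for PDC mappings

Sect. III-A gives the algorithm for the fixed point problem, and Sect. III-B shows that it is optimal up to a factor of two. Sect. III-C treats max-min fairness.

### A. Squaring the relative error

Let $f$ be PDC, fix $x\gg0$, and let $T_{u,a}$ be the tangent of $f_{u,a}$ at $x$. One round determines the mapping $G_x$ with coordinates
$$G_x(y)[u]:=\max_{a\in\mathcal A_u}\frac{T_{u,a}(x^2y)}{f_{u,a}(x)^2},\qquad y\in\mathbb R^k_+.\tag{3}$$
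The functions under the maximum are the tangents of $f_{u,a}^\circ$ at $1/x$. They are affine, with nonnegative slopes and positive constant terms, so $G_x$ is an SI mapping.

Suppose that $x\le f(x)$. Then $G_x(1/x)=1/f(x)\le1/x$. By Fact 1, $G_x$ has a unique fixed point $y^+$, and $0\ll y^+\le1/x$. We define the *reciprocal Newton step* by
$$x^+:=1/y^+.$$
The vector $y^+$ minimizes $\sum_uy[u]$ subject to $G_x(y)\le y$ and $y\ge0$, which is a linear program. With one branch per coordinate, it solves a $k\times k$ linear system.

**Proposition 1.** Let $f$ be PDC and let $0\ll x\le f(x)$. Then $x\le x^+\le f(x^+)$. If $f$ has a fixed point $x^\star$, then $x^+\le x^\star$, and the error $\delta(x):=\|1-x/x^\star\|_\infty$ satisfies
$$\delta(x^+)\le\delta(x)^2.\tag{4}$$
In particular, if $x^\star\le\kappa f(0)$, the sequence $x_0=f(0)$, $x_{n+1}=x_n^+$ satisfies
$$\delta(x_n)\le(1-1/\kappa)^{2^n}.\tag{5}$$
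For $0<\varepsilon\le1/5$, error $\varepsilon$ is reached within $\lceil\log_2\kappa+\log_2\ln(1/\varepsilon)\rceil$ rounds.

*Proof.* We have already seen that $x\le x^+$. The first inequality in (1) gives $1/G_x(1/z)\le f(z)$ for all $z\gg0$. Taking $z=x^+$ yields $x^+\le f(x^+)$, and then $x^+\le x^\star$ by Fact 1.

Put $M=1/(1-\delta(x))$, so that $x\le x^\star\le Mx$, and define
$$w:=\frac{2M/x-x^\star/x^2}{2M-1}\gg0.$$
We claim that $G_x(w)\le w$. Fix a branch $(u,a)$ and write $g=f_{u,a}(x)$, so that $g\ge x[u]$. The vector $x^2w=(2Mx-x^\star)/(2M-1)$ is an affine combination of $x$ and $x^\star$. We also have $T_{u,a}(x)=g$ and $T_{u,a}(x^\star)\ge f_{u,a}(x^\star)\ge x^\star[u]$. Therefore
$$\frac{T_{u,a}(x^2w)}{g^2}\le\frac{2M/g-x^\star[u]/g^2}{2M-1}.$$
The parabola $t\mapsto2Mt-x^\star[u]t^2$ increases up to $t=M/x^\star[u]$, and $1/g\le1/x[u]\le M/x^\star[u]$. The right-hand side is thus at most $w[u]$, which proves the claim.

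Fact 1 gives $y^+\le w$. Bounding the parabola by its maximum, we obtain $w\le M^2/((2M-1)x^\star)$. Hence
$$x^+\ge\frac{2M-1}{M^2}\,x^\star=(1-\delta(x)^2)\,x^\star,$$
which is (4). Finally, $f(0)\le f(f(0))$ and $\delta(f(0))\le1-1/\kappa$. This gives (5), whose right-hand side is at most $\exp(-2^n/\kappa)$. ∎

The iteration does not use $\kappa$, and it is well defined even if there is no fixed point. Two consecutive iterates provide a certificate.

**Corollary 1.** Let $f$ be PDC, let $0\ll x\le f(x)$, and put $\theta=\|x^+/x-1\|_\infty$. If $\theta<1$, then $f$ has a fixed point, $\delta(x)\le\theta$, and $\delta(x^+)\le\theta^2$. Consequently, $f$ has no fixed point if and only if every step of the iteration at least doubles some coordinate.

*Proof.* Suppose first that $x^\star$ exists, and write $\delta=\delta(x)<1$. At a coordinate where $x[u]=(1-\delta)x^\star[u]$, inequality (4) gives $(1+\theta)(1-\delta)\ge1-\delta^2$. Thus $\delta\le\theta$.

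In general, add to every coordinate a constant branch $s$ that exceeds all entries of $x^+$ and $x/(1-\theta)$. The new mapping has a fixed point $z$ by Fact 1. Its reciprocal Newton step from $x$ is still $x^+$, so the first paragraph gives $z\le x/(1-\theta)$. The added branches are therefore inactive at $z$, and $z=f(z)$.

Conversely, if a fixed point exists, then (5) implies $x_{n+1}/x_n\to1$. ∎

**Remark 1.** The iterates approach $x^\star$ from below, but rescaling gives a feasible vector. Suppose that $(1-\delta)x^\star\le x\le x^\star\le\kappa f(0)$ with $\kappa\delta<1$, and put $\alpha=1/(1-\kappa\delta)$. Monotonicity and concavity give
$$f(\alpha x)\le\alpha x^\star-(\alpha-1)f(0)\le\alpha(1-\delta)x^\star\le\alpha x.$$

**Example 1.** For $f(x)=1+(1-1/\kappa)x$ on $\mathbb R_+$, direct calculation gives $\delta(x^+)=(1-1/\kappa)\delta(x)^2$. The constant one in (4) is thus the best possible. After $n$ steps from $f(0)$, the fixed point iteration has error $(1-1/\kappa)^{n+1}$.

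Exchanging the two inequalities in (1) gives a global rate for the ordinary Newton step, which is the matrix iteration of [6].

**Proposition 2.** Let $f$ be doubly concave, let $f(x)\le x$, and let $T$ be the tangent mapping of $f$ at $x$. Then $f$ has a fixed point $x^\star$, and $T$ has a unique fixed point $x'$. Moreover, $x^\star\le f(x')\le x'\le x$ and
$$\|1-x^\star/x'\|_\infty\le\|1-x^\star/x\|_\infty^2.$$

*Proof.* Existence and the order relations follow from Fact 1, since $T(x)\le x$ and $f\le T$. Put $M=\|x/x^\star\|_\infty$, $g=f(x)$, and $w=(2Mx-x^2/x^\star)/(2M-1)\gg0$. Taking $z=x^\star$ in (1) gives $T(x^2/x^\star)\ge g^2/x^\star$. Since $g\le x\le Mx^\star$,
$$T(w)\le\frac{2Mg-g^2/x^\star}{2M-1}\le w.$$
Hence $x'\le w\le M^2x^\star/(2M-1)$, which is the assertion. ∎

**Example 2.** Proposition 2 fails for PDC mappings if only the active branch is linearized. Let $f_1=1$ and $f_{u+1}(x)=\min\{x[u]+1,2k\}$, so that $x^\star[u]=u$ and we may take $\kappa=k$. Starting from $(2k,\dots,2k)$, the ordinary Newton iteration leaves all coordinates $u>n$ equal to $2k$ after $n$ steps. It therefore needs $\kappa$ steps, whereas Proposition 1 applies without change.

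### B. A lower bound for the fixed point problem

Both lower bounds use layers of $m$ coordinates, and $m$ is sent to infinity after all other parameters have been fixed. Write $\langle y\rangle$ for the average of the entries of $y\in\mathbb R^m$, and let $q=\lfloor\sqrt m\rfloor$. For $P\subseteq\{1,\dots,m\}$ and $y\ge0$, define
$$U(P):=\Big\{v:0\le v\le1_P,\ \sum_{j\in P}(1-v[j])\le q\Big\},\qquad\mu(y;P):=\min_{v\in U(P)}\langle yv\rangle.$$
Thus $m\mu(y;P)$ is the sum of $y$ over $P$ after deletion of the $q$ largest entries. For disjoint sets, $\mu(y;P\cup Q)\ge\mu(y;P)+\mu(y;Q)$.

**Lemma 3.** Fix $w\ge0$ and $\tau\in(0,1)$. Let $S$ contain each element of $P$ independently with probability $p$. Then
$$\Pr\big[\langle w1_S\rangle<(1-\tau)\,p\,\mu(w;P)\big]\le e^{-\tau^2pq/2}.$$

*Proof.* We may assume that $\mu(w;P)>0$. Let $c>0$ be the $q$th largest entry of $w$ on $P$, and put $X=\sum_{j\in S}\min\{w[j]/c,1\}$. Then $\mathbb EX\ge pq$, $c\,\mathbb EX\ge pm\mu(w;P)$, and $cX\le m\langle w1_S\rangle$. Apply Fact 2. ∎

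We also use two elementary observations.

* **(O1)** A point $v^*$ of a convex set minimizes a positive definite quadratic form $(v,v)$ on that set if and only if $(v^*,v)\ge(v^*,v^*)$ for every $v$ in the set. Adding points that satisfy this inequality and taking the convex hull leaves the minimum unchanged.
* **(O2)** If doubly concave functions $\varphi_1\le\varphi_2$ agree at $x\gg0$, then their gradients agree at $x$. A round at $x$ cannot distinguish them.

**Proposition 3.** Let $\kappa\ge4$ and $0<\varepsilon\le1/5$. Suppose that, for every doubly concave mapping with a fixed point $x^\star\le\kappa f(0)$, an algorithm of cost $n$ returns $\hat x$ with $\|\hat x/x^\star-1\|_\infty\le\varepsilon$ with probability at least $2/3$. Then
$$n\ge\tfrac12\log_2\kappa+\log_2\ln(1/\varepsilon)-5.$$

*Proof.* The proof has four parts.

*1) The instance.* Take $n+2$ layers and independent uniformly random sets $S^1,\dots,S^{n+2}\subseteq\{1,\dots,m\}$. Put
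$$\beta=1-1/\kappa,\qquad\tau=q^{-1/3},\qquad a^\ell=\frac{2}{1-\tau}1_{S^\ell},\qquad U=U(\{1,\dots,m\}),$$
and define
$$\psi(z)=\min_{v\in U}\langle zv^2\rangle,\qquad\psi_\ell(z)=\min_{v\in\operatorname{conv}(U\cup\{a^\ell\})}\langle zv^2\rangle.$$
In layer 1, the coordinate functions equal $1$ on $S^1$ and $\kappa$ elsewhere. In layer $\ell+1$, they equal $1+\beta\psi_\ell(z)$ on $S^{\ell+1}$ and $1+\beta\psi(z)$ elsewhere, where $z$ is layer $\ell$ of the argument.

The mapping is doubly concave by Lemma 2. We have $f(0)\ge1$ and $f(\kappa,\dots,\kappa)\le\kappa$, so $x^\star\le\kappa f(0)$.

*2) The last layer stays hidden.* Fix $z\gg0$, let $v^*$ attain $\psi(z)$, and put $w=zv^*$. By (O1), $\psi(z)=\min_{v\in U}\langle wv\rangle$. By Lemma 3, $\langle wa^\ell\rangle\ge\psi(z)$ except with probability $e^{-\tau^2q/4}=o(1)$. Outside this event, $\psi_\ell(z)=\psi(z)$.

Consider a modified run in which round $i$ is answered as if all coordinates in layers $i+2,i+3,\dots$ used $1+\beta\psi$. Its $i$th query depends only on the algorithm's random choices and on $S^1,\dots,S^i$. A union bound over $i$ and $\ell\ge i+1$, together with (O2), shows that the true and modified runs coincide with probability $1-o(1)$. The output of the modified run is independent of $S^{n+2}$.

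*3) The fixed point.* In layer $\ell$, the fixed point takes one value $l$ on $S^\ell$ and one value $h\ge l$ elsewhere, both in $[1,\kappa]$. Let $z$ be this layer. Since $|S^\ell|/m\to1/2$ in probability and $q/m\to0$,
$$\psi(z)=\frac{h+l}2+o(1),\qquad\psi_\ell(z)=\frac{2hl}{h+l}+o(1)$$
in probability. For the upper bound on $\psi_\ell$, take $v=(1-\theta)+\theta a^\ell$ with $\theta=(h-l)/(h+l)$. For the lower bound, use $\langle zv^2\rangle\ge\langle v\rangle^2/\langle1/z\rangle$ and $\langle v\rangle\ge1-o(1)$.

The two values in layer $\ell$ thus converge in probability to the numbers defined by $h_1=\kappa$, $l_1=1$, and
$$h_{\ell+1}=1+\beta\,\frac{h_\ell+l_\ell}2,\qquad l_{\ell+1}=1+\beta\,\frac{2h_\ell l_\ell}{h_\ell+l_\ell}.\tag{6}$$
Put $e_\ell=1-l_\ell/h_\ell$. If $e_{n+2}>2\varepsilon$, then, with probability $1-o(1)$, no number approximates both values of the last layer within relative error $\varepsilon$. These values do not depend on $S^{n+2}$. By Part 2, the algorithm would then succeed on a fixed coordinate of that layer with probability at most $1/2+o(1)$. Hence $e_{n+2}\le2\varepsilon$.

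*4) The gap closes slowly.* From (6), $h_{\ell+1}\ge h_\ell/2$ and $l_{\ell+1}\le1+2l_\ell$. Thus $l_\ell/h_\ell\le4^\ell/(2\kappa)$, and $e_\ell\ge1/2$ for $\ell\le\ell_0:=\lfloor\log_4\kappa\rfloor$. Furthermore,
$$h_{\ell+1}-l_{\ell+1}=\frac{\beta(h_\ell-l_\ell)^2}{2(h_\ell+l_\ell)}\ge\frac{\beta e_\ell^2h_\ell}4,\qquad h_{\ell+1}\le(1+\beta)h_\ell.$$
Since $\beta\ge3/4$, we get $e_{\ell+1}\ge e_\ell^2/10$, and so $e_{\ell_0+j}\ge10\cdot20^{-2^j}$. The inequality $e_{n+2}\le2\varepsilon<1/2$ now forces
$$n+2-\ell_0\ge\log_2\ln(1/\varepsilon)-\log_2\ln20.$$
The result follows from $\ell_0\ge\frac12\log_2\kappa-1$ and $\log_2\ln20<2$. ∎

### C. Max-min fairness is harder

Let $\|\cdot\|$ be a monotone norm, known to the algorithm. Call $\lambda>0$ *achievable* if $\lambda f(x)\le x$ for some $x\ge0$ with $\|x\|\le1$, and let $\lambda^\star$ be the supremum of the achievable values. In power control, $\lambda^\star$ is the best common multiple of the signal-to-interference-plus-noise ratio (SINR) targets under the power budget. In this subsection, $\kappa\ge5$ is a known number such that
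$$f(x)\le\kappa f(0)\qquad\text{whenever }x\ge0\text{ and }\|x\|\le1.\tag{7}$$

**Proposition 4.** For PDC mappings satisfying (7), $O(\log^2\kappa)$ rounds suffice to find an achievable $\lambda\ge(1-1/\kappa)\lambda^\star$ and a vector achieving it.

*Proof.* We have $\lambda^\star\le1/\|f(0)\|$, and the vector $f(0)/\|f(0)\|$ achieves $1/(\kappa\|f(0)\|)$. Put $\varepsilon=1/(2\kappa)$. To test a value $\lambda$, apply $\lceil\log_2(\kappa\ln(1/\varepsilon))\rceil$ steps of Proposition 1 to $\lambda f$. Accept if the result $x$ satisfies $\|x\|\le1$ and $(1-\varepsilon)\lambda f(x)\le x$.

If $\lambda$ is accepted, then $x$ achieves $(1-\varepsilon)\lambda$. If $\lambda$ is achievable, then $\lambda f$ has a fixed point $x^\lambda$ in the unit ball, and $x^\lambda\le\kappa\lambda f(0)$ by (7). In that case
$$(1-\varepsilon)\lambda f(x)\le(1-\varepsilon)x^\lambda\le x\le x^\lambda,$$
so $\lambda$ is accepted. Bisection on $\ln\lambda$ down to width $\varepsilon$ uses $O(\log\kappa)$ tests, and it achieves at least $(1-\varepsilon)e^{-\varepsilon}\lambda^\star\ge(1-1/\kappa)\lambda^\star$. ∎

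One might expect that updating $\lambda$ and $x$ together, as SINR balancing algorithms do [5], [7], removes one logarithmic factor. In the worst case, it does not.

**Proposition 5.** There is a constant $c>0$ such that the following holds for all sufficiently large $\kappa$. Suppose that, for every doubly concave mapping and every weighted maximum norm satisfying (7), an algorithm returns $\hat\lambda$ with $|\hat\lambda/\lambda^\star-1|\le1/\kappa$ with probability at least $2/3$. Then its cost is at least
$$c\left(\frac{\log\kappa}{\log\log\kappa}\right)^2.$$

The proof encodes $\lambda^\star$ by a leaf of a tree of depth $D$. Each vertex on the path to that leaf must be traced through $D$ layers before the next vertex is revealed. A query can probe only a few siblings in each layer, which prevents the algorithm from working ahead.

*Proof.* Let $D$ be the largest integer with $D^{48D}\le\kappa$, so that $D=\Theta(\log\kappa/\log\log\kappa)$. Put $B=D^6$ and $K=B^D$, so that $K^8\le\kappa$. We show that fewer than $D^2$ rounds do not suffice when $D$ is large.

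*1) Random labels.* Take the complete ordered $B$-ary tree of depth $D$, with leaves $1,\dots,K$ from left to right. Write $|\omega|$ for the depth of a vertex, and $\nu\preceq\omega$ if $\nu$ is $\omega$ or an ancestor of $\omega$.

There are $D$ layers of $m$ coordinates. Each coordinate receives an independent label, generated by a walk from the root. At an inner vertex $\omega$, the walk stops with label $(\omega,+)$, stops with label $(\omega,-)$, or moves to a uniformly random child, each with probability $1/3$. At a leaf, it stops with sign $+$ with probability $2/3$ and with sign $-$ otherwise.

Layer $D+1$ consists of one coordinate $o$ with label $(t^\star,+)$, where $t^\star$ is an independent uniformly random leaf. Its walk is the path $\omega_0,\dots,\omega_D=t^\star$ from the root.

Within any of the first $D$ layers, define:

* $P_\omega$, the set of coordinates whose walk visits $\omega$;
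* $S_\omega$, the set of coordinates with label $(\omega,-)$;
* $Q_\omega$, the union of the sets $P_\nu$ over the siblings $\nu$ to the right of $\omega$.

Put $\alpha_\omega=(3B)^{|\omega|/2}$. With probability $1-o(1)$ as $m\to\infty$, each of these layers satisfies, for all $\omega$,
$$|P_\omega|\le\frac{2m}{\alpha_\omega^2},\qquad\#\{\text{labels }(\omega,+)\}-2q\ge\frac m{4\alpha_\omega^2}.\tag{8}$$

*2) The mapping.* In layer 1, a coordinate with sign $-$ has the constant function $1$. A coordinate $u$ with label $(\omega,+)$, where $s$ is the first leaf below $\omega$, has
$$f_u(x)=1+\frac1{b_s}\,\frac{K^6x[u]}{K^6+x[u]},\qquad b_s:=1+\frac{s-1/2}K.\tag{9}$$

The functions in layer $\ell+1$ depend on layer $\ell$ of the argument, denoted by $z$, and they are built from the sets of layer $\ell$. Define
$$a_\omega=\sum_{\nu\preceq\omega}\alpha_\nu\,(2\cdot1_{Q_\nu}+4\cdot1_{S_\nu}),$$
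and let $a_\omega'$ be the same sum without the term $\nu=\omega$. In $\mathbb R\times\mathbb R^m$, put
$$V_\omega=\{(|\omega|+1,\ a'_\omega+\alpha_\omega(1_{Q_\omega}+v)):v\in U(P_\omega)\},$$
$$W_\omega=\operatorname{conv}\bigcup_{\nu\preceq\omega}V_\nu,\qquad\xi_\omega=(|\omega|+2,\ a_\omega).$$
With $\rho(z)=1+\langle z\rangle/K^7$, label $(\omega,+)$ receives the function
$$F_\omega(z)=\min_{(v_0,v)\in W_\omega}\big(\rho(z)v_0^2+\langle zv^2\rangle\big).\tag{10}$$
Label $(\omega,-)$ receives the minimum of the same expression over $\operatorname{conv}(W_\omega\cup\{\xi_\omega\})$.

All these functions have the form (2). For (9), this follows from $xC/(x+C)=\min_r(xr^2+C(1-r)^2)$. They all equal $1$ at the origin. The point $(1,1,\dots,1)$ belongs to every $W_\omega$, so the functions beyond layer 1 are at most $1+2\langle z\rangle$. Consequently, (7) holds for the norm
$$\|x\|=\max\Big\{\frac{|x[o]|}{8K^3},\ \frac{\|x\|_\infty}{K^7}\Big\}.$$

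*3) The optimum determines the leaf.* Assume (8). Fix $t\in\{0,\dots,K\}$, and let $\lambda_t=1+t/K\in[1,2]$. The mapping $\lambda_tf$ has a fixed point $x$, because layer 1 is bounded and each later layer depends only on its predecessor. The entries of $x$ are at most $4K^6$ in layer 1, and their maximum grows by a factor of at most $6$ per layer. Thus $\|x\|_\infty\le K^7$, and $\rho\le2$ in every layer.

Call a label $(\omega,+)$ *large* if the first leaf below $\omega$ is at most $t$, and *small* otherwise. Call $(\omega,-)$ *small* if the last leaf below $\omega$ is at least $t$. We claim that, in layer $\ell$,
$$x[u]\le8KB^{2(\ell-1)}\ \text{ for small labels},\qquad x[u]\ge\frac{K^5}{4B^{\ell-1}}\ \text{ for large labels}.\tag{11}$$

In layer 1, coordinates with sign $-$ equal $\lambda_t\le2$. If $s>t$ in (9), then $x[u]\le\lambda_tb_s/(b_s-\lambda_t)\le8K$. If $s\le t$, then $x[u]\ge K^6(\lambda_t/b_s-1)\ge K^5/4$.

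Now suppose that (11) holds in one layer, and denote its two bounds by $l$ and $h$. For a small label $(\omega,-)$ in the next layer, use the point $\xi_\omega$. For a small label $(\omega,+)$, use the point of $V_\omega$ with $v=1_{P_\omega}$. In both cases, the vector part is a combination of indicators of disjoint sets that contain only small labels. By (8), the new entry is at most
$$2\big(2(D+2)^2+(D+1)(8B+32)\,l\big)\le B^2l.$$

If $(\omega,+)$ is large, then so is $(\nu,+)$ for every $\nu\preceq\omega$. Each point of $W_\omega$ is a convex combination of one nonnegative point from each $V_\nu$, and some $\nu$ has weight at least $1/(D+1)$. Keep only the coordinates with label $(\nu,+)$ in (10), and use (8) and $r^2\ge1-2(1-r)$. The new entry is then at least $h/(4(D+1)^2)\ge h/B$. This proves (11).

For the coordinate $o$, we obtain $x[o]\le8K^3$ if $t<t^\star$, and $x[o]\ge K^4/4>8K^3$ if $t\ge t^\star$. By Fact 1, $\lambda_t$ is achievable exactly when $\|x\|\le1$. Hence
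$$\lambda_{t^\star-1}\le\lambda^\star\le\lambda_{t^\star}.$$
In particular, any given output $\hat\lambda$ is accurate for at most two values of $t^\star$.

*4) What one query can expose.* Fix a layer, a vector $z\gg0$, and a vertex $\omega$. Let $(v_0^*,v^*)$ be the minimizer in (10), and put $w=zv^*$. Say that $z$ *exposes* $\omega$ if
$$\rho(z)v_0^*(|\omega|+2)+\langle wa_\omega\rangle<F_\omega(z).$$
We establish three properties.

**(a)** *If $z$ does not expose $\omega$, then every coordinate of the next layer whose walk visits $\omega$ has the value and gradient of $F_\omega$ at $z$.*

Indeed, the convex set of such a coordinate is generated by $W_\omega$ and by points that dominate $\xi_\omega$ coordinatewise. The minimizer is nonnegative, so (O1) and (O2) apply.

For the other two properties, apply the optimality condition (O1) to the points of $V_\omega$ and subtract. This shows that exposure implies
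$$\rho(z)v_0^*+\alpha_\omega\langle w1_{Q_\omega}\rangle+4\alpha_\omega\langle w1_{S_\omega}\rangle<\alpha_\omega\mu(w;P_\omega).\tag{12}$$

**(b)** *Condition on the walks of the layer, each stopped upon arrival at $\omega$ if it gets there. Then a fixed $z$ exposes $\omega$ with probability at most $e^{-q/96}$.*

Indeed, this conditioning determines $W_\omega$, and hence $w$. It leaves each element of $P_\omega$ in $S_\omega$ independently with probability $1/3$. Use (12) and Lemma 3 with $\tau=1/4$.

**(c)** *For any labels, a given $z$ exposes at most $10\log_2K$ children of any one vertex.*

To see this, let $\nu\preceq\omega$. On $P_\omega\cup Q_\omega$, the vector part of each point of $V_\nu$ equals $\alpha_\nu$ times an element of $U(P_\omega\cup Q_\omega)$. On this set, $v^*$ therefore equals $\gamma$ times such an element, for some $\gamma\in[1,\alpha_\omega]$. It follows that
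$$\langle w1_{Q_\omega}\rangle\ge\gamma\mu(z;Q_\omega),\qquad\mu(w;P_\omega)\le\gamma\mu(z;P_\omega).$$
Since $v_0^*\ge1$ and $\alpha_\omega^2\le K^2$, inequality (12) implies
$$\mu(z;P_\omega)>\mu(z;Q_\omega)+\rho(z)/K^2.$$
Scan the siblings from right to left, and let $Q$ be the union of the sets $P_\omega$ scanned so far. By superadditivity, $\mu(z;Q)+\rho(z)/K^2$ never decreases, and it at least doubles at each exposed sibling. It starts at $\rho(z)/K^2$. Since $\langle z\rangle\le K^7\rho(z)$, it grows by a total factor of at most $1+K^9$. This proves (c).

*5) The algorithm cannot work ahead.* Consider an algorithm with $n<D^2$ rounds, and fix its random choices. For
$$0\le d<D,\qquad1\le\ell\le D,\qquad r\le n,\qquad r<dD+\ell,$$
let $E(d,\ell,r)$ be the event that layer $\ell$ of the $r$th query exposes $\omega_d$. There are at most $D^4$ such events. We bound the probability that a given one occurs while none has occurred in an earlier round.

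*Case $r\le dD$.* No event $E(d-1,D,r')$ with $r'<r$ has occurred. By (a), the $r$th query is the same as in a run where the function of $o$ is replaced by $F_{\omega_{d-1}}$. That run is determined by $\omega_{d-1}$ and the labels of the first $D$ layers. Given these data, $\omega_d$ is a uniformly random child of $\omega_{d-1}$. By (c), the probability is at most $10\log_2K/B$.

*Case $dD<r<dD+\ell$.* Here $\ell\ge2$, and neither $E(d,\ell-1,r')$ nor $E(d,\ell,r')$ has occurred for $r'<r$. By (a), the $r$th query is the same as in a run where all coordinates of layers $\ell$ and $\ell+1$ whose walks visit $\omega_d$ use the function $F_{\omega_d}$ of their layer. No function in that run depends on how the walks of layer $\ell$ continue after reaching $\omega_d$. Condition on $t^\star$, on the other layers, and on the stopped walks of layer $\ell$. By (b), the probability is at most $e^{-q/96}$.

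Finally, suppose that none of the events occurs. Since $n<D^2$, no query exposes $\omega_{D-1}$ in layer $D$. The output is therefore that of a run where $o$ uses $F_{\omega_{D-1}}$. Given the data of that run, $t^\star$ is uniform among $B$ leaves. By Part 3, the overall success probability is at most
$$\frac2B+D^4\Big(\frac{10\log_2K}B+e^{-q/96}\Big)+o(1)=\frac2{D^6}+\frac{60\log_2D}D+o(1).$$
This bound is uniform in the random choices of the algorithm, and it is less than $2/3$ for large $D$ and $m$. ∎

## IV. Applications

### A. Power control, base station selection, and receive beamforming

Consider $k$ single-antenna users and base stations with $N$ antennas. Let $h_{u,b}\ne0$ be the channel from user $u$ to a candidate base station $b$. Let $R_{j,b}$ be the covariance matrix of interferer $j$ at $b$, which may have any rank. With noise power $\sigma^2>0$, user $u$ meets the SINR target $\gamma_u>0$ at $b$ exactly when $x[u]\ge f_{u,b}(x)$, where
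$$f_{u,b}(x)=\gamma_u\min_{v^{\mathsf H}h_{u,b}=1}v^{\mathsf H}\Big(\sigma^2I+\sum_{j\ne u}x[j]R_{j,b}\Big)v.\tag{13}$$
This function has the form (2). Base station selection takes the minimum over $b$, and a power limit adds a constant branch. The resulting mapping is therefore PDC. A round amounts to computing the MMSE beamformer of each candidate link, together with its gains $v^{\mathsf H}R_{j,b}v$. Proposition 1 bounds the number of these beamformer updates independently of the numbers of users, antennas, and base stations.

Lemma 2 allows $V$ to be infinite-dimensional, so it also covers the long-term model of [8]. There $V$ consists of the random beamformers that satisfy the information constraints and $\mathbb E[h_u^{\mathsf H}v]=1$, and the functions $p_j$ are $L^2$ seminorms.

With one branch per user, few rounds also means little computation.

**Corollary 2.** In (13), let the assignment be fixed, let $R_{j,b}=h_{j,b}h_{j,b}^{\mathsf H}$, and impose no power limits. Let $E\ge k$ be the number of pairs $(u,j)$ for which user $j$ has a nonzero channel to the base station of $u$. Suppose that $x^\star$ exists and that a bound $\kappa\ge2$ with $x^\star\le\kappa f(0)$ is given. For $\varepsilon\in(0,1)$, one can compute, with high probability, beamformers and powers $x\le(1+\varepsilon)x^\star$ that meet all targets, using
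$$\big(E^{1+o(1)}+EN^2+kN^3\big)\log^{O(1)}(k\kappa/\varepsilon)$$
arithmetic operations.

*Proof.* One round costs $O(EN^2+kN^3)$ operations. Let $f(0)\le x\le f(x)=:g$, and write the tangent mapping at $x$ as $z\mapsto Az+b$. The vector $z=x/x^+$ solves $(I-J)z=c$, where
$$J=\operatorname{diag}(x/g^2)\,A\operatorname{diag}(x),\qquad c=xb/g^2.$$
Since $f(0)\le b\le g\le\kappa f(0)$, the row sums of $J$ are at most $1-1/\kappa$, and $\kappa^{-2}\le c\le1$. Both norms in Fact 3 are thus at most $k\kappa$.

Put $\varepsilon'=\varepsilon/(2\kappa)$ and $\eta=\varepsilon'^2/(2\kappa)$. Apply Fact 3 to the right-hand side $(1+\eta/2)c$ with a polynomially small tolerance. By Markov's inequality, with high probability it gives $\tilde z$ with
$$c\le(I-J)\tilde z\le(1+\eta)c.$$
The first inequality and (1) show that $\tilde x=x/\tilde z$ satisfies $\tilde x\le f(\tilde x)$. The second gives $\tilde x\ge x^+/(1+\eta)$.

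Take $\max\{x,\tilde x\}$ as the next iterate. It again lies between $f(0)$ and its own image, and its error is at most $\delta(x)^2+\eta$. This is at most $\delta(x)^{3/2}$ while $\varepsilon'\le\delta(x)\le1-1/\kappa$. Hence $O(\log(\kappa\ln(1/\varepsilon')))$ steps reach error $\varepsilon'$. Rescale as in Remark 1, and compute the MMSE beamformers once more. ∎

### B. Load estimation and ergodic rate constraints

In the load coupling model [1], [17], each coordinate of $f$ is a positive combination of terms
$$\frac1{\ln(1+1/\varphi(x))}=\Big(\int_0^1\frac{ds}{\varphi(x)+s}\Big)^{-1},$$
where the reciprocal SINR $\varphi$ is positive and affine. By Lemma 2, the mapping is doubly concave. The same holds if $\varphi$ has the form (13), that is, if the users have multi-antenna MMSE receivers.

A similar identity handles ergodic multi-antenna rates with fixed transmit covariance shapes. Let $H$ be the random effective channel matrix of user $u$, with columns $h_i$ and $0<\mathbb E\|H\|_F^2<\infty$. Let $Z(x)$ be the random noise-plus-interference covariance matrix, of the form in (13). Then
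$$\mathbb E\ln\det\big(I+x[u]H^{\mathsf H}Z(x)^{-1}H\big)=x[u]\;\mathbb E\int_0^1\sum_ih_i^{\mathsf H}\big(Z(x)+s\,x[u]HH^{\mathsf H}\big)^{-1}h_i\,ds.$$
The reciprocal of each nonzero summand has the form (2). By Lemma 2(ii), a positive rate target is thus equivalent to $x[u]\ge f_u(x)$ with $f_u$ doubly concave. Propositions 1, 2, and 4 apply to both models.

## V. Summary and final remarks

For minima of finitely many doubly concave functions, the linear dependence of the fixed point iteration on $\kappa$ can be avoided. The dimension-free round complexity is $\Theta(\log\kappa+\log\log(1/\varepsilon))$, and a parameter-free iteration attains it. Max-min fairness at accuracy $1/\kappa$ requires $(\log\kappa)^{2-o(1)}$ rounds, so its reduction to power minimization by bisection is nearly optimal.

The results have three limitations. First, the lower bounds concern the access model of Definition 2, and their instances are large and use constrained sets $V$ in (2). They do not exclude faster methods for unconstrained MMSE receivers, or methods that read the channels directly. Second, the upper bounds do not cover a desired-signal covariance of rank above one combined with a continuum of beamformers, which the model in [1] permits. Finite codebooks are covered for every rank, since each codeword gives an affine branch. Third, a factor of two remains between Propositions 1 and 3, and a factor of order $(\log\log\kappa)^2$ between Propositions 4 and 5.

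## Appendix: Definitions and known results

A mapping $g:\mathbb R^k_+\to(0,\infty)^k$ is an *SI mapping* if it is monotone and $\alpha g(x)-g(\alpha x)\gg0$ for all $x\ge0$ and $\alpha>1$. Every PC mapping is an SI mapping [3].

**Fact 1** ([2]). Let $g$ be an SI mapping with $g(w)\le w$ for some $w\ge0$. Then $g$ has a unique fixed point $x^\star$, and the fixed point iteration converges to it from every starting point. In particular, $x^\star\le w$, and $x\le g(x)$ implies $x\le x^\star$.

**Fact 2** (Chernoff bound, see [18]). If $X$ is a sum of independent random variables with values in $[0,1]$, then $\Pr[X<(1-\tau)\mathbb EX]\le\exp(-\tau^2\mathbb EX/2)$ for $\tau\in(0,1)$.

**Fact 3** ([16, Theorems 2 and 5]). Let $J$ be a nonnegative $k\times k$ matrix with at most $E\ge k$ nonzero entries and spectral radius less than one. Let $\Gamma$ bound the induced $1$-norm and $\infty$-norm of $(I-J)^{-1}$. Given a vector $c$ and $\zeta\in(0,1)$, a randomized algorithm running in time $E^{1+o(1)}\log^{O(1)}(k\Gamma/\zeta)$ constructs, with high probability, a solver whose output $z$ satisfies $\mathbb E\|c-(I-J)z\|_2\le\zeta\|c\|_2$.
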